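# Limits of Adaptive Adversaries in Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partial monitoring, a learner sees only a signal about each outcome, so it can learn at most certain marginals of the outcome distribution. Rustichini's regret compares its loss with the best guarantee available given those marginals. We determine how far the exponent of the minimax expected regret can fall when the adversary must fix the outcomes in advance. For every finite game, we show that the exponents against adaptive and oblivious adversaries satisfy
$$\frac{2}{1+4^{1/\alpha_{\rm ad}-1}}\;\le\;\alpha_{\rm ob}\;\le\;\alpha_{\rm ad}.$$
Next, for every $k\ge1$, we construct a game that attains the left inequality, with rates $\tilde\Theta(n^{2/(k+2)})$ and $\tilde\Theta(n^{2/(2^k+1)})$. The adaptive regret can therefore exceed any fixed power of the oblivious regret. It also follows that Lattimore's information-ratio formula for the exponent does not extend to the learner's actual loss on a fixed sequence. Our starting point is an argument of Addanki and Bhandari for the median treatment effect, in which the adversary changes a joint distribution while preserving all its observable marginals.

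## 1 Introduction

Partial monitoring models sequential decisions with indirect feedback. In each of $n$ rounds, a learner chooses an action, an adversary chooses an outcome, and the learner receives a signal that need not reveal its loss. Under the usual regret, every finite game has rate $0$, $n^{1/2}$, $n^{2/3}$ or $n$ [Bartók et al., 2014]. Linear regret occurs when distributions that produce the same signals call for different actions. Rustichini [1999] introduced a benchmark that is attainable in every game: the best worst-case loss over all distributions consistent with the signals.

For this benchmark, Lugosi et al. [2008] proved a regret bound of $\tilde O(n^{4/5})$, and Kwon and Perchet [2017] obtained the optimal worst-case rate $n^{2/3}$. The closest work to ours is that of Lattimore [2022]. He showed that an information ratio determines the exponent of each finite game, and found a game with exponent $4/7$. His theorem concerns a variant of the regret that charges the learner, in each round, the worst-case loss of its current mixed action. An adaptive adversary can enforce that charge. This leaves open whether the same rates hold for the actual loss against an *oblivious* adversary, who fixes the outcomes in advance. In full-information and bandit games, the two adversaries give the same exponent [Auer et al., 2002].

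In this work, we approach the question through causal inference. Addanki and Bhandari [2024] study a fixed population in which only one of each individual's two potential outcomes can be observed. They show that the law of an algorithm's output depends only on the marginals. They then refute each answer with a coupling that witnesses its *variability*, its worst behavior over all joint distributions with those marginals. Rustichini's benchmark is a quantity of the same kind, and the two adversaries differ in when they choose the witness. We answer three questions.

> 1. **Does adaptivity change the rate?** Yes. One game has adaptive regret $\tilde\Theta(n^{1/2})$ and oblivious regret $\tilde\Theta(n^{2/5})$.
> 2. **How can a learner exploit a fixed sequence?** It can cancel the expected cost of exploration using unbiased estimates, even when they are too noisy to reveal a sign.
> 3. **How large can the gap be?** The oblivious exponent can be exponentially small in the reciprocal of the adaptive exponent. We prove a bound for all finite games and attain it exactly on an infinite family.

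To our knowledge, neither a separation of the two exponents nor a general lower bound on the oblivious exponent in terms of the adaptive one was known.

### 1.1 Technical Overview

Let $G(\pi,x)$ be the excess worst-case loss of a mixed action $\pi$ when the marginals are those of $x$.

#### 1.1.1 Does Adaptivity Change the Rate?

An adaptive adversary chooses a new coupling in each round and forces regret $\sum_t\mathbb E\,G(\pi_t,x)$. With one coupling chosen in advance, an oblivious adversary forces $nG(\bar\pi,x)$, where $\bar\pi$ is the expected average play. Since $G$ is convex in $\pi$, the second quantity can be smaller.

#### 1.1.2 Exploiting a Fixed Sequence

Suppose that exploring at rate $w$ costs $|r|\,(w-\theta\operatorname{sign}r)^+$. Here $r$ is an average treatment effect known to accuracy $\delta$, and $\theta\in[-1,1]$ is a *hedge* chosen by the learner. Against an adaptive adversary, the hedge often has the wrong sign, and the cost is of order $\delta w$.

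On a fixed population, only $\mathbb E\theta$ matters. An unbiased estimate gives $\mathbb E\theta\approx r/\delta$, which lowers the cost to order $\delta w^2$. Our games repeat this saving across $k$ linked trials.

#### 1.1.3 Optimality of the Gap

We summarize any game by a number $H$, its *height*, which is defined through perturbations of the marginals at several scales. To defeat hedging, the adversary shrinks each perturbation until it changes the expected play by less than the exploration rate that it must block. This replaces each level $h$ by $2^{-h}$, and convexity of that map yields the exponential relation.

### 1.2 Our Contributions

Write $\mathrm{Reg}^{\rm ad}_n$ and $\mathrm{Reg}^{\rm ob}_n$ for the two minimax expected regrets, and $\alpha_{\rm ad},\alpha_{\rm ob}$ for their exponents. Our first result bounds the gap in every game.

**Theorem 1.1 (Limit on Adaptivity).** *Every finite game has a height $H\in[1,\infty]$ such that*
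$$\mathrm{Reg}^{\rm ad}_n=O\big(n^{2/(H+2)}\log^2n\big)\quad\text{and, if }H<\infty,\quad \mathrm{Reg}^{\rm ob}_n=\Omega\big(n^{2/(2^H+1)}\big).$$
*Hence $\alpha_{\rm ob}\ge 2/(1+4^{1/\alpha_{\rm ad}-1})$, where the right side is $0$ if $\alpha_{\rm ad}=0$.*

In particular, if either exponent is $0$ or $2/3$, the two are equal. The next result shows that the bound is attained.

**Theorem 1.2 (Extremal Games).** *For every integer $k\ge1$, there is a finite game $\Gamma_k$ with deterministic signals such that*
$$\mathrm{Reg}^{\rm ad}_n=\tilde\Theta\big(n^{2/(k+2)}\big),\qquad \mathrm{Reg}^{\rm ob}_n=\tilde\Theta\big(n^{2/(2^k+1)}\big).$$

Finally, a gap also occurs at rates above $\sqrt n$.

**Theorem 1.3 (Separation above $\sqrt n$).** *There is a finite game $\Gamma'$ with deterministic signals such that $\mathrm{Reg}^{\rm ad}_n=\Omega(n^{4/7})$ and $\mathrm{Reg}^{\rm ob}_n=\tilde O(n^{6/11})$.*

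## 2 Preliminaries and Problem Formulation

We write $u^+=\max\{u,0\}$, $u^-=\max\{-u,0\}$, and $\Delta_X$ for the distributions on a finite set $X$. Positive constants $c,C$ may depend on the game and may change between lines. Tildes in asymptotic notation hide powers of $\log n$, and $n$ is assumed large.

**Definition 2.1 (Game).** A game has finite sets of actions $\mathcal A$, outcomes $\mathcal Z$ and signals $\mathcal S$. Action $a$ on outcome $z$ has loss $L(a,z)\in[0,1]$ and produces signal $s$ with probability $p_{as}(z)$. We extend $L$ bilinearly and $p_{as}$ linearly to distributions. Distributions $x,y\in\Delta_{\mathcal Z}$ have the *same marginals*, written $x\sim y$, if $p_{as}(x)=p_{as}(y)$ for all $a,s$.

**Definition 2.2 (Value and Gap).** For $\pi\in\Delta_{\mathcal A}$ and $x\in\Delta_{\mathcal Z}$, let
$$V(\pi,x)=\max_{y\sim x}L(\pi,y),\qquad V_*(x)=\min_\pi V(\pi,x),\qquad G(\pi,x)=V(\pi,x)-V_*(x).$$

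Thus $G\in[0,1]$, and $G$ is convex in $\pi$. The following piecewise-linear structure is known [Mannor et al., 2014; Lattimore, 2022]. We prove the form that we use.

**Proposition 2.3.** *There is a finite set $B\subset\Delta_{\mathcal A}$ and a Lipschitz map $\lambda:\Delta_{\mathcal A}\to\Delta_B$ such that, for all $\pi,x$,*
$$\pi=\sum_{b\in B}\lambda_b(\pi)\,b,\qquad G(\pi,x)=\sum_{b\in B}\lambda_b(\pi)\,G(b,x).$$
*Each $G(b,\cdot)$ is continuous and piecewise linear. Further, $V_*=\min_{i\in[M]}v_i$ for finitely many linear functions $v_i$.*

*Proof.* Consider the polytope $\{y:y\sim x\}$. An edge whose interior points have support $T$ is parallel to the one-dimensional space
$$\{u:\operatorname{supp}u\subseteq T,\ p_{as}(u)=0\text{ for all }a,s\}.$$
So only finitely many edge directions $u$ occur as $x$ varies.

The hyperplanes $L(\pi,u)=0$ subdivide $\Delta_{\mathcal A}$. A vertex $y$ maximizes $L(\pi,\cdot)$ exactly when no edge leaving it improves the objective. Hence, for each $x$, one vertex is optimal throughout each closed cell, and $V(\cdot,x)$ is affine there. Triangulate the subdivision, let $B$ be its vertex set, and let $\lambda$ give the barycentric coordinates.

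The hypograph of $V(b,\cdot)$ is a projection of a polyhedron. So $V(b,\cdot)$ is a minimum of finitely many linear functions on $\Delta_{\mathcal Z}$, and so is $V_*=\min_bV(b,\cdot)$. ∎

### 2.1 Formalizing the Learner and the Adversary

In round $t$, the learner draws $a_t$ from a distribution $\pi_t$ determined by the *visible history* $(a_j,s_j)_{j<t}$. The adversary simultaneously chooses $z_t$. Both know $n$, and the adversary knows the learner's strategy.

**Definition 2.4 (Regret).** Let $\hat z$ be the empirical distribution of $z_1,\dots,z_n$. The regret is
$$\mathbb E\Big[\sum_{t=1}^nL(a_t,z_t)-nV_*(\hat z)\Big].$$
Its minimax value over fixed sequences is $\mathrm{Reg}^{\rm ob}_n$. Its minimax value over adversaries who see all past outcomes, actions and signals is $\mathrm{Reg}^{\rm ad}_n$. In each case the exponent is $\limsup_n\log(1+\mathrm{Reg}_n)/\log n$.

## 3 Variability & Height

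We begin by extending the indistinguishability lemma and witness argument of Addanki and Bhandari to games. Let $P_x$ be the law of the visible history under independent outcomes from $x$, and let $\bar\pi_x=\frac1n\sum_t\mathbb E_x\pi_t$.

**Lemma 3.1.** *Fix a learner and $x\in\Delta_{\mathcal Z}$. Some fixed sequence forces regret at least $nG(\bar\pi_x,x)$. Some adaptive adversary forces regret at least $\mathbb E_x\sum_tG(\pi_t,x)$.*

*Proof.* Suppose that, given the past, $z_t$ is drawn from some $y_t\sim x$. A visible history then has probability $\prod_t\pi_t(a_t)p_{a_ts_t}(x)$, so its law is $P_x$. Also $\mathbb E\hat z\sim x$, and concavity gives $\mathbb EV_*(\hat z)\le V_*(x)$. The regret is therefore at least $\mathbb E\sum_tL(\pi_t,y_t)-nV_*(x)$.

For the second claim, let $y_t$ attain $V(\pi_t,x)$. For the first, let every $y_t$ equal a distribution attaining $V(\bar\pi_x,x)$. These outcomes can be drawn in advance, so some fixed sequence does at least as well. ∎

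Next, we measure how gaps and signals vary over several candidate distributions.

**Definition 3.2 (Variability of a Configuration).** A *configuration* is a tuple $\omega=(\omega[1],\dots,\omega[M])\in\Delta_{\mathcal Z}^M$. Define
$$\nu_b(\omega)=\max_jG(b,\omega[j]),\qquad g(\omega)=\min_{b\in B}\nu_b(\omega),$$
$$m_{as}(\omega)=\max_jp_{as}(\omega[j]),\qquad d_{as}(\omega)=m_{as}(\omega)-\min_jp_{as}(\omega[j]).$$
A *test* is a triple $(b,a,s)$ with $b\in B$ and $b(a)>0$. When $g(\omega)>0$, let $J(\omega)$ be the maximum of $d_{as}^2/(m_{as}\nu_b)$ over all tests, with $0/0=0$.

Informally, $g$ is the gap that no single decision avoids, and $J$ is the information available per unit of regret. If all $d_{as}$ vanish, the points of $\omega$ have the same marginals, so $g=0$. Thus $g>0$ implies $J>0$.

The functions $\nu_b,g,m_{as},d_{as}$ and $\omega\mapsto G(b,\omega[j])$ are nonnegative, continuous and piecewise linear. Fix a finite triangulation of $\Delta_{\mathcal Z}^M$ such that they are all affine on each simplex.

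**Definition 3.3 (Ladder and Height).** Let $W$ be the vertex set of a simplex, of any dimension, in this triangulation. Let $h:W\to[0,\infty)$ have minimum $0$. For each function $f$ above, put
$$h(f)=\min\{h(v):v\in W,\ f(v)>0\},\qquad\min\emptyset=\infty.$$
The pair $(W,h)$ is a *ladder* if $h(\nu_b)<\infty$ for every $b$, and every test with $h(d_{as})<\infty$ satisfies
$$h(d_{as})\ge1+\tfrac12\big(h(m_{as})+h(\nu_b)\big).\tag{1}$$
The *height* $H$ of the game is the minimum of $\max_vh(v)$ over all ladders, or $\infty$ if there is none.

The minimum is attained, since there are finitely many $W$ and the constraints are closed. Note that $h(m_{as})\le h(d_{as})$. At the barycenter of a ladder we have $g>0$, so some $h(d_{as})$ is finite. By (1), $H\ge1$.

**Lemma 3.4.** *Every configuration with $g(\omega)>0$ satisfies $J(\omega)\ge c\,g(\omega)^{2/H}$.*

*Proof.* Write $\omega=\sum_v\mu_vv$ with positive weights on the vertices of a simplex. Let
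$$T(f)=\max\{\mu_v/\mu_{\max}:f(v)>0\},$$
with $T(f)=0$ if the set is empty. Since the triangulation is finite, one constant $C$ satisfies $T(f)/C\le f(\omega)\le C\,T(f)$ for all these functions and all $\omega$. With $\eta=C^4J(\omega)>0$, every test therefore satisfies
$$T(d_{as})^2\le\eta\,T(m_{as})\,T(\nu_b).\tag{2}$$

If $\eta\ge1$, the claim follows from $g\le1$. Otherwise, let $W=\{v:\mu_v/\mu_{\max}\ge T(g)\}$, and define $h$ on $W$ by $\mu_v/\mu_{\max}=\eta^{h(v)/2}$. Since $\nu_b\ge g$, every $h(\nu_b)$ is finite. Whenever $h(f)$ is finite, $T(f)=\eta^{h(f)/2}$, so (2) gives (1).

Thus $(W,h)$ is a ladder. Hence $H<\infty$ and $g(\omega)\le C\,T(g)\le C\eta^{H/2}$. ∎

We now prove the lower bound for fixed sequences. The idea is to find the decision that is most overplayed relative to what the learner can afford. If it is overplayed by a factor $K$, the learner's sensitivity to the marginals grows only as $\sqrt K$. The adversary can then make that decision costly while preserving half of its expected weight.

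**Theorem 3.5 (Lower Bound for Fixed Sequences).** *If $H<\infty$, then $\mathrm{Reg}^{\rm ob}_n\ge c\,n^{2/(2^H+1)}$.*

*Proof.* Take a ladder attaining $H$, with distinct values $0=h_0<\dots<h_q=H$. Let $\omega_i$ be the barycenter of its vertices of value $h_i$. The *level* of a function $f$ is the least $i$ with $f(\omega_i)>0$, so that $h(f)=h_i$. Write $\ell(b)$ for the level of $\nu_b$.

Let $\gamma>0$ be a small constant, and define
$$u_i=\frac{2^{H-h_i}-1}{2},\qquad R=(n/\gamma)^{1/(1+u_0)},\qquad\mu_i=R^{u_i-u_0},\qquad w_i=R^{-u_i}.$$
The $\mu_i$ decrease from $1$, and the $w_i$ increase to $1$. For every $i$, $w_i\mu_i=\gamma R/n$.

Suppose that $d_{as},m_{as},\nu_b$ in a test have levels $i,i',i''$. By (1) and convexity,
$$2\cdot2^{H-h_i}\le\tfrac12\big(2^{H-h_{i'}}+2^{H-h_{i''}}\big).$$
This says $4u_i+1\le u_{i'}+u_{i''}$, or equivalently
$$\mu_i^2/\mu_{i'}\le\mu_{i''}w_i^2/R.\tag{3}$$

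For $\mathbf j=(j_0,\dots,j_q)\in[M]^{q+1}$, define the hybrid distribution
$$y_{\mathbf j}=\sum_i\mu_i\,\omega_i[j_i]\Big/\sum_i\mu_i.$$
The constants in the next two steps do not depend on $\gamma$.

*Every decision can be made costly.* Fix $b$, put $\ell=\ell(b)$, and choose $j(b)$ with $G(b,\omega_\ell[j(b)])>0$. Since $G(b,\omega[j(b)])$ is affine and nonnegative on the simplex, the distribution
$$y'=\sum_{i\le\ell}\mu_i\,\omega_i[j(b)]\Big/\sum_{i\le\ell}\mu_i$$
satisfies $G(b,y')\ge c\mu_\ell$. If $j_0=\dots=j_\ell=j(b)$, then $\|y_{\mathbf j}-y'\|_1\le2\sum_{i>\ell}\mu_i=o(\mu_\ell)$. As $G(b,\cdot)$ is Lipschitz,
$$G(b,y_{\mathbf j})\ge c\,\mu_{\ell(b)}\quad\text{whenever }j_0=\dots=j_{\ell(b)}=j(b).\tag{4}$$

*The change is hard to detect.* Suppose that $\mathbf j,\mathbf j'$ agree at all levels greater than some $\ell$. For any test $(b,a,s)$, put $p=p_{as}(y_{\mathbf j})$ and $p'=p_{as}(y_{\mathbf j'})$. We claim that
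$$\frac{(p-p')^2}{p+p'}\le C\,\frac{\mu_{\ell(b)}\,w_\ell^2}{R}.\tag{5}$$
If $d_{as}$ vanishes on $\omega_0,\dots,\omega_\ell$, then $p=p'$. Otherwise its level is some $i\le\ell$, and $|p-p'|\le C\mu_i$. Let $i'\le i$ be the level of $m_{as}$.

If $i'=i$, the left side of (5) is at most $|p-p'|\le C\mu_i$. If $i'<i$, then $p_{as}$ has the same positive value at all points of $\omega_{i'}$, so $p+p'\ge c\mu_{i'}$. In both cases the left side is at most $C\mu_i^2/\mu_{i'}$. Now (3) and $w_i\le w_\ell$ give (5).

*Choosing the witness.* Fix a learner, write $\lambda_b(\mathbf j)=\lambda_b(\bar\pi_{y_{\mathbf j}})$, and let
$$K=\max_{b,\mathbf j}\ \lambda_b(\mathbf j)/w_{\ell(b)}\ \ge\ 1/|B|.$$
Let $(b_*,\mathbf j)$ attain the maximum, and put $\ell=\ell(b_*)$. Obtain $\mathbf j'$ by replacing $j_0,\dots,j_\ell$ with $j(b_*)$, and let $\bar y=(y_{\mathbf j}+y_{\mathbf j'})/2$.

For either $y\in\{y_{\mathbf j},y_{\mathbf j'}\}$, the chain rule, the bound $\mathrm{KL}\le\chi^2$ and (5) give
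$$\mathrm{KL}(P_y\|P_{\bar y})\le Cn\sum_bKw_{\ell(b)}\cdot\frac{\mu_{\ell(b)}w_\ell^2}{R}\le CK\gamma\,w_\ell^2.$$
By Pinsker's inequality and the Lipschitz property of $\lambda$,
$$|\lambda_{b_*}(\mathbf j)-\lambda_{b_*}(\mathbf j')|\le C\sqrt{K\gamma}\,w_\ell\le Kw_\ell/2.$$
The last step holds for a small $\gamma$ depending only on the game, because $K\ge1/|B|$.

Thus $\lambda_{b_*}(\mathbf j')\ge Kw_\ell/2$. By Lemma 3.1, Proposition 2.3 and (4), some fixed sequence forces regret at least $cnKw_\ell\mu_\ell=cK\gamma R$. Finally, $1+u_0=(2^H+1)/2$. ∎

### 3.1 Bounds on the Adaptive Regret

In this section, we show that the height also limits an adaptive adversary. We use the Bayesian reduction of Lattimore and Szepesvári [2019] and inverse-gap weights in the style of Abe and Long [1999]. Like Lattimore [2022], we count information about each hypothesis without weighting it by its posterior probability.

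Adaptivity requires two further steps, because the final benchmark can depend on the learner's random actions. We define the learner by a fixed point, and we bound that dependence by a second relative entropy.

**Theorem 3.6 (Upper Bound for Adaptive Adversaries).** $\mathrm{Reg}^{\rm ad}_n\le C\,n^{2/(H+2)}\log^2n$.

*Proof.* The $n$-round game is finite and has perfect recall. By the minimax theorem and Kuhn's theorem, it suffices to answer each known randomized adversary. Let $I$ be the least index with $v_I(\hat z)=V_*(\hat z)$.

*The learner.* At a visible history $o$ before round $t$, let $q_i=\Pr[I=i\mid o]$. When $q_i>0$, let $x_i$ be the law of $z_t$ given $o$ and $I=i$. We require that
$$\pi_t=\sum_b\kappa_b\,b,\qquad\kappa_b=\frac{1/\gamma_b}{\sum_{b'}1/\gamma_{b'}},\qquad\gamma_b=\frac1n+\sum_iq_iG(b,x_i).\tag{6}$$

Such a strategy exists by backward induction over the histories that the adversary makes possible. The posterior on past outcomes given $o$ does not depend on the learner's strategy, since its action probabilities cancel in Bayes' rule. Once play at longer histories is fixed, each vector $q_ix_i$ is linear in $\pi_t$. Hence each $\gamma_b$ is positive and continuous in $\pi_t$, and Brouwer's theorem gives a solution of (6).

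Put $\rho_t=\min_b\gamma_b$. Given $o$, the action $a_t$ is independent of $z_t$. Therefore
$$\mathbb E[L(a_t,z_t)-v_I(z_t)\mid o]=\sum_iq_i\big(L(\pi_t,x_i)-v_i(x_i)\big)\le\sum_iq_iG(\pi_t,x_i)\le\sum_b\kappa_b\gamma_b\le|B|\rho_t.\tag{7}$$

*Regret yields information.* Let $N$ be the law of $(a_t,s_t)$ given $o$, and let $Q_i$ be its law given $o$ and $I=i$. Put $N_i(a,s)=\pi_t(a)p_{as}(x_i)$ and
$$D_{t,i}=\mathrm{KL}(Q_i\|N)+\mathrm{KL}(Q_i\|N_i).$$
Call $i$ *live* if $q_i\ge1/n$. Let $\omega$ consist of the live $x_i$, repeated as needed. Then $\gamma_b\le\nu_b(\omega)+(M+1)/n$.

Suppose that $\rho_t\ge2(M+1)/n$. Then $\gamma_b\le2\nu_b(\omega)$, so $g(\omega)\ge\rho_t/2$ and $\kappa_b\ge\rho_t/(2|B|\nu_b(\omega))$. Take a test $(b,a,s)$ attaining $J(\omega)$, and live indices $i,i'$ that maximize and minimize $p_{as}$. The squared Hellinger distance satisfies
$$\|\sqrt{N_i}-\sqrt{N_{i'}}\|_2^2\ge\pi_t(a)\frac{d_{as}^2}{4m_{as}}\ge c\,\rho_tJ(\omega)\ge c\,\rho_t^{1+2/H},$$
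by Lemma 3.4.

Apply the triangle inequality along $N_i,Q_i,N,Q_{i'},N_{i'}$, and bound each squared Hellinger distance by a relative entropy. Including the case of small $\rho_t$, we obtain
$$\rho_t^{1+2/H}\le\frac Cn+C\sum_{i\text{ live}}D_{t,i}.\tag{8}$$

*The total information is small.* We claim that, at any history $o$ before round $t$,
$$\mathbb E\Big[\sum_{j\ge t}D_{j,i}\ \Big|\ o,\ I=i\Big]\le2\log(1/q_i).\tag{9}$$
On full trajectories, the relative entropy of $\Pr[\cdot\mid o,I=i]$ from $\Pr[\cdot\mid o]$ is $\log(1/q_i)$. Restricting to visible histories and using the chain rule bounds the expected sum of the terms $\mathrm{KL}(Q_i\|N)$ by this amount.

For the other terms, use the chain rule on full trajectories and keep only the steps that reveal $(a_j,s_j)$. Given the full past and $z_j$, this pair has law $\pi_j(a)p_{as}(z_j)$ when we do not condition on $I$. Average both conditional laws over the outcomes, given the visible history and $I=i$. The averages are $Q_i$ and $N_i$. Joint convexity of relative entropy now bounds the expected sum of the terms $\mathrm{KL}(Q_i\|N_i)$ by $\log(1/q_i)$. This proves (9).

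Write $q_{t,i}$ for $q_i$ before round $t$. For each $\beta\in\{1,\frac12,\frac14,\dots\}$ with $\beta\ge1/n$, let $\tau$ be the first round with $q_{\tau,i}\in(\beta/2,\beta]$. Applying (9) at $\tau$,
$$\mathbb E\sum_t\mathbf 1\{\beta/2<q_{t,i}\le\beta\}D_{t,i}\le\frac2\beta\,\mathbb E\Big[\mathbf 1\{I=i\}\sum_{t\ge\tau}D_{t,i}\Big]\le4\log(2n).$$
Summing over $\beta$ and $i$ in (8) gives $\mathbb E\sum_t\rho_t^{1+2/H}\le C\log^2n$. Hölder's inequality and (7) complete the proof. ∎

Theorems 3.5 and 3.6 prove Theorem 1.1, since $\alpha_{\rm ad}>0$ implies $H\le2/\alpha_{\rm ad}-2$.

### 3.2 Extremal Games

In our games, an outcome describes an individual in $k$ linked trials. The learner recommends an arm in one trial and may observe one bit about the individual.

**Definition 3.7 (The Games $\Gamma_k$ and $\Gamma'$).** An outcome of $\Gamma_k$ consists of the following bits.

- Eligibility flags $f_1,\dots,f_{k-1}$. We set $f_0=1$ and $f_k=0$.
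- Potential outcomes $Y_{l,\sigma}\le f_{l-1}$, for each trial $l\in[k]$ and arm $\sigma\in\{\pm1\}$. The treatment effect is $r_l=Y_{l,+1}-Y_{l,-1}$. We also write
$$e_{l,\sigma}=(f_l+\sigma r_l)^-=\mathbf 1\{\sigma r_l=-1,\ f_l=0\}.$$
- Hidden bits $\xi_{l,\sigma}\le e_{l,\sigma}$, for $l<k$.

An action consists of a *bet* $(l_*,\sigma_*)\in[k]\times\{\pm1\}$, *hedges* $\theta_1,\dots,\theta_{k-1}\in\{\pm1\}$, and at most one *probe* of a flag or potential outcome. The signal is the probed bit, or $0$ if there is no probe. Let $\chi_l$ indicate that a potential outcome of trial $l$ is probed. The loss is
$$L=-25\sum_{l,\sigma}e_{l,\sigma}+\underbrace{e_{l_*,\sigma_*}+\chi_1+\sum_{l<k}\sum_\sigma\xi_{l,\sigma}\,(\chi_{l+1}+\sigma\theta_l)}_{\text{penalty}}.$$
The game $\Gamma'$ is obtained from $\Gamma_2$ by dropping the constraints $Y_{2,\sigma}\le f_1$ and fixing $f_1=0$.

An affine rescaling puts the loss in $[0,1]$ and changes regret only by a constant factor, so we work with the displayed loss. Bars denote means under $x$. The marginals are exactly the numbers $\bar f_l$ and $\bar Y_{l,\sigma}$.

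For a mixed action $\pi$, let $\beta_{l,\sigma}$ be the probability of the bet $(l,\sigma)$. Let $w_l$ and $\vartheta_l$ be the means of $\chi_l$ and $\theta_l$. We compute the benchmark by attaining all the relevant Fréchet bounds at once.

**Lemma 3.8.** *In both games, any means in $[0,1]$ that obey the constraints on the flags and potential outcomes are attained by some $x$. Moreover, $V_*(x)=-25\sum_{l,\sigma}(\bar f_l+\sigma\bar r_l)^-$, and*
$$G(\pi,x)\ge w_1+\sum_{l,\sigma}(\bar f_l+\sigma\bar r_l)^-\Big(\beta_{l,\sigma}+\mathbf 1\{l<k\}\,(w_{l+1}+\sigma\vartheta_l)^+\Big).$$

*Proof.* We construct events of the prescribed probabilities in $[0,1]$, for $l=1,\dots,k$ in order. Choose $\{Y_{l,+1}=1\}$ and $\{Y_{l,-1}=1\}$ to be nested, and inside $\{f_{l-1}=1\}$ when this is required. Then choose $\{f_l=1\}$ to be nested with $\{r_l\ne0\}$. This coupling satisfies $\mathbb Ee_{l,\sigma}=(\bar f_l+\sigma\bar r_l)^-$ for all $l,\sigma$. By Jensen's inequality, no coupling makes any of these expectations smaller.

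Setting all hidden bits to zero makes the penalty nonnegative, so $V_*$ is at least the stated value. Conversely, bet on $(k,\sigma)$ with $\sigma\bar r_k\ge0$, make no probe, and hedge uniformly. Every $\mathbb Ee_{l,\sigma'}$ then has a negative coefficient in the expected loss. Our coupling is therefore a worst case, and its expected penalty is zero.

For the bound on $G$, use the same coupling. Set $\xi_{l,\sigma}=e_{l,\sigma}$ if $w_{l+1}+\sigma\vartheta_l>0$, and $\xi_{l,\sigma}=0$ otherwise. ∎

The next proof uses a stopping-time argument of the kind in [Lattimore, 2022].

**Theorem 3.9 (Adaptive Regret of the Extremal Games).** *We have $\mathrm{Reg}^{\rm ad}_n\ge c\,n^{2/(k+2)}$ in $\Gamma_k$, and $\mathrm{Reg}^{\rm ad}_n\ge c\,n^{4/7}$ in $\Gamma'$.*

*Proof.* For $\Gamma_k$, let $R=n^{2/(k+2)}$ and $\delta_l=R^{-l/2}$ for $0\le l\le k$. Choose $x^\pm$ with
$$\bar f_l=\delta_l\ \ (l<k),\qquad\bar Y_{l,-1}=\delta_{l-1}/2,\qquad\bar r_l=\pm2\delta_l.$$
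For $\Gamma'$, let $R=n^{4/7}$ and $(\delta_0,\delta_1,\delta_2)=(1,R^{-1/2},R^{-3/4})$. Choose $\bar Y_{l,-1}=1/2$ and $\bar r_l=\pm2\delta_l$.

In both cases $n\delta_k=R$, and the means are admissible for $R\ge64$. Lemma 3.8 gives
$$G(\pi,x^+)+G(\pi,x^-)\ge\operatorname{cost}(\pi):=\delta_k+\sum_l\delta_{l-1}w_l.$$

Only the bits $Y_{l,+1}$ have different means under $x^+$ and $x^-$. The Bernoulli bound $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$ shows that probing $Y_{l,+1}$ contributes relative entropy at most $256\,\delta_{l-1}/R$. So round $t$ contributes at most $256\operatorname{cost}(\pi_t)/R$.

Let $\tau$ be the first round with $\sum_{t\le\tau}\operatorname{cost}(\pi_t)\ge R/512$. Since $n\delta_k=R$, we have $\tau\le n$. The two laws of the visible history stopped just before round $\tau$ have relative entropy at most $1/2$, and hence total variation at most $1/2$.

That history determines the events $\mathcal E^\pm=\{\sum_{t\le\tau}G(\pi_t,x^\pm)\ge R/1024\}$, and at least one of them occurs. Thus $P_{x^+}(\mathcal E^+)+P_{x^-}(\mathcal E^-)\ge1/2$. Lemma 3.1 gives regret at least $R/4096$. ∎

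## 4 Algorithm

In this section, we describe Hedged-Explorer, which attains the smaller rates on fixed sequences. Section 4.1 bounds its regret, and Section 4.2 proves the concentration bound used there.

### 4.1 Hedging the Cost of Exploration

For $\Gamma_k$, set $R=n^{2/(2^k+1)}$ and $S_l=R^{2^{k-l}}$, so that $S_{l+1}^2=S_l$. For $\Gamma'$, set $k=2$, $R=S_2=n^{6/11}$ and $S_1=n^{8/11}$. In both games, $S_1=n/\sqrt R$ and $S_k=R$.

Let $U_l=\sqrt{RS_l}$ and $\Lambda=C_0\log n$, where $C_0$ is a large constant depending on $k$. The algorithm keeps Horvitz–Thompson [1952] estimates $\hat F_l$ and $\hat X_l$ of the running sums of $f_l$ and $r_l$.

**Algorithm 1: Hedged-Explorer.** Start with all $\hat F_l=\hat X_l=0$. In each round:

1. Set $D_1=\Lambda S_1$ and $\rho_1=R/n$. For $l=1,\dots,k-1$, set
$$D_{l+1}=\Lambda S_{l+1}\frac{D_l+\hat F_l}{S_l},\qquad\rho_{l+1}=\min\Big\{1,\frac{\hat F_l+U_l}{D_l}\Big\}.$$
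2. Let $l_*$ be the least $l<k$ with $\hat F_l\ge3D_l$, or $k$ if there is none. Bet on $(l_*,\sigma_*)$, where $\sigma_*\hat X_{l_*}\ge0$.
3. Draw each hedge $\theta_l$ with mean $4\hat X_l/D_l$, clipped to $[-1,1]$.
4. Independently, draw a uniform *slot* from the $2k$ slots "flag $l$" and "trial $l$".
   - In slot "flag $l$" with $l<k$, probe $f_l$ and add $2kf_l$ to $\hat F_l$. In slot "flag $k$", make no probe.
   - In slot "trial $l$", with probability $\rho_l$, probe $Y_{l,\sigma}$ for a uniform $\sigma$ and add $4k\sigma Y_{l,\sigma}/\rho_l$ to $\hat X_l$.

Fix the outcome sequence. The past slots determine $\hat F_l$, $D_l$ and $\rho_l$. Given the slots, $\hat X_l$ has mean $\tilde X_l$, defined as $2k$ times the sum of $r_l$ over past rounds in slot "trial $l$".

For any prefix of the rounds, consider the counts of the events $f_l=1$, $r_l=1$ and $r_l=-1$. Each count $Z$ has a sampled version $\tilde Z$, equal to $2k$ times the count within the corresponding slot. Call the slots before round $t$ *regular* if, for all these counts and all prefixes before $t$,
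$$Z/2-\Lambda\le\tilde Z\le2Z+\Lambda.\tag{10}$$
By Chernoff and union bounds, this holds with probability at least $1-n^{-3}$. Lemma 4.3 below shows that, given regular slots, with probability at least $1-n^{-4}$,
$$|\hat X_l-\tilde X_l|\le D_l/16\quad\text{for all }l.\tag{11}$$

**Theorem 4.1.** *In $\Gamma_k$ and $\Gamma'$, Hedged-Explorer has regret $O(R\log^kn)$ on every fixed sequence.*

*Proof.* Let $A_{l,\sigma}$ and $E_{l,\sigma}$ be the sums of $(f_l+\sigma r_l)^+$ and $e_{l,\sigma}$ over all $n$ rounds. By Lemma 3.8 and the identity $E-(E-A)^+=\min\{A,E\}$,
$$\text{regret}=\mathbb E[\text{total penalty}]-25\sum_{l,\sigma}\min\{A_{l,\sigma},E_{l,\sigma}\}.\tag{12}$$
The terms $\chi_1$ contribute at most $R$. We bound the other penalties for each pair $(l,\sigma)$, and drop these subscripts from $A$ and $E$.

Before round $t$, let $E_t$ be the sum of $e_{l,\sigma}$ so far. Let $F,P,N$ count the past rounds with $f_l=1$, $\sigma r_l=1$ and $\sigma r_l=-1$, respectively. The definitions give
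$$P\le A,\qquad E_t\le N,\qquad F\le A+N,\qquad F+P-N\le A-E_t.\tag{13}$$
For regular slots, (10) gives
$$\hat F_l\le2F+\Lambda,\qquad\sigma\tilde X_l\le2P-N/2+2\Lambda.\tag{14}$$

*Bets.* Suppose that (10) and (11) hold and the algorithm bets on $(l,\sigma)$. Since $\sigma\hat X_l\ge0$ and $D_l\ge\Lambda R$,
$$N\le4P+4\Lambda+D_l/8\le4P+D_l/2.$$
If $l<k$, then $\hat F_l\ge3D_l$ implies $F\ge D_l$. By (13), $N\le4A+(A+N)/2$, so $N\le9A$. If $l=k$, then $\hat F_j<3D_j$ for all $j<k$, so $D_k\le(4\Lambda)^kR$.

In either case, $E_t\le9A+(4\Lambda)^kR$. Each penalized bet increases $E_t$ by one, and there are at most $E$ such bets. Rounds in which (10) or (11) fails contribute $o(1)$ in expectation. The expected penalty from bets on $(l,\sigma)$ is therefore at most
$$9\min\{A,E\}+(4\Lambda)^kR+2.\tag{15}$$

*Probes and hedges.* Let $l<k$, and condition on regular slots before round $t$. Put $v=4\sigma\hat X_l/D_l$, whose mean is $\tilde v=4\sigma\tilde X_l/D_l$. The mean of $\sigma\theta_l$ equals the mean of $v$ clipped to $[-1,1]$. By Lemma 4.3, $|v|\le16kn$ always, and $|v-\tilde v|\le1/4$ except with probability $n^{-4}$.

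Outside that exceptional event, clipping cannot increase $v$ if $\tilde v\ge-3/4$. If $\tilde v<-3/4$, the clipped value is at most $-1/2$. Hence
$$\mathbb E[\sigma\theta_l\mid\text{slots}]\le\max\{\tilde v,-1/2\}+n^{-2}.$$
The conditional mean of $\chi_{l+1}$ is $\rho_{l+1}/(2k)\le\min\{1/2,(\hat F_l+U_l)/D_l\}$. Also, (13) and (14) give
$$\hat F_l+4\sigma\tilde X_l\le2(F+P-N)+6P+9\Lambda\le8A-2E_t+9\Lambda.$$
Combining these bounds, using $D_l\ge S_l$, and removing the conditioning,
$$\mathbb E[\chi_{l+1}+\sigma\theta_l]\le\frac{(U_l+9\Lambda+8A-2E_t)^+}{S_l}+\frac1n.\tag{16}$$

Since the sequence is fixed, $\xi_{l,\sigma}(z_t)$ is a constant. The expected penalty is that constant times the left side of (16). It can be nonzero only in the $E$ rounds with $e_{l,\sigma}=1$, and in these rounds $E_t$ takes the values $0,1,\dots,E-1$.

At most $8\min\{A,E\}$ of these rounds have $E_t<8A$, and each costs at most $2$. In the others, $8A-2E_t\le-E_t$. The total is thus at most
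$$16\min\{A,E\}+\sum_{j\ge0}\frac{(U_l+9\Lambda-j)^+}{S_l}+1=16\min\{A,E\}+O(R).\tag{17}$$
Substituting (15) and (17) into (12) cancels the terms $\min\{A,E\}$ and proves the theorem. ∎

Theorems 3.9 and 4.1 prove Theorem 1.3. For $\Gamma_k$, Theorems 3.6 and 3.9 give $H\le k$, while Theorems 3.5 and 4.1 give $H\ge k$. So $H=k$, and the same four results prove Theorem 1.2.

**Remark 4.2.** Lattimore [2022, Theorem 3] considers the regret $\mathbb E\sum_tV(\pi_t,x_t)-nV_*(\frac1n\sum_tx_t)$ for fixed distributions $x_t$. He proves that its minimax exponent is $1-1/\lambda_\star$, where $\lambda_\star$ is the critical power of his information ratio. The proof of Theorem 3.9 bounds this regret from below. In $\Gamma_k$ with $k\ge2$, we therefore have
$$1-\frac1{\lambda_\star}\ge\frac2{k+2}>\frac2{2^k+1}=\alpha_{\rm ob}.$$
His formula thus does not extend to the actual loss on fixed sequences.

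### 4.2 Estimating the Treatment Effects

It remains to prove (11). In $\Gamma_k$, the probing rate grows with the number of eligible individuals seen so far, so the variance is controlled by a harmonic sum.

**Lemma 4.3.** *In every round, $|\hat X_l|\le4knD_l$. Given regular past slots, (11) holds with probability at least $1-n^{-4}$.*

*Proof.* At the current round, put $\varphi_l=D_l/(\Lambda S_l)\ge1$. Since each $D_l$ is nondecreasing in time, every past rate satisfies
$$1/\rho_1=n/R\le S_1,\qquad1/\rho_{l+1}\le\max\{1,D_l/U_l\}\le\varphi_{l+1}S_l/U_l\le\varphi_{l+1}S_{l+1}.$$
Each increment of $\hat X_l$ therefore has size at most $4k\varphi_lS_l$, which proves the first claim.

Given the slots, the increments are independent. Each has second moment at most $16k^2/\rho_l$, and vanishes if both potential outcomes of trial $l$ are zero. Let $\Sigma_l$ be the sum of $1/\rho_l$ over the remaining past rounds. We claim that
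$$\Sigma_l\le6\varphi_lS_l^2\log n.$$

For $l=1$, we have $\Sigma_1\le n^2/R=S_1^2$. In $\Gamma'$, we have $\Sigma_2\le n\varphi_2S_1/U_1=\varphi_2S_2^2$.

In $\Gamma_k$, only rounds with $f_l=1$ contribute to $\Sigma_{l+1}$. Let $F$ be their number. At the $j$th such round, regularity gives $\hat F_l+U_l\ge(j-1)/2-\Lambda+U_l\ge j/2$. Hence
$$\Sigma_{l+1}\le F+2D_l(1+\log n)\le6(D_l+\hat F_l)\log n=6\varphi_{l+1}S_{l+1}^2\log n,$$
where we used $F\le2\hat F_l+2\Lambda$ and $\Lambda\le D_l$.

Bernstein's inequality now bounds the probability of a deviation exceeding $\Lambda\varphi_lS_l/16$ by $2\exp(-c\min\{\Lambda^2/\log n,\Lambda\})$, with $c$ depending only on $k$. A large $C_0$ and a union bound over $l$ finish the proof. ∎

## 5 Conclusion

We compared adaptive and oblivious adversaries under Rustichini's regret. Their exponents can differ exponentially, and our bound on this difference is attained whenever $\alpha_{\rm ad}=2/(k+2)$ for a positive integer $k$. The separation concerns expected regret, since the gains and losses of a hedge cancel across runs. Our constants depend on the game, and the adaptive upper bound is not constructive. Two questions remain: a formula for the exact oblivious exponent of a given game, and the best bound at values of $\alpha_{\rm ad}$ outside our extremal family.
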